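# A short convergence proof for the generalized subgradient method with relaxation step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Brännlund's subgradient method for a convex function on $\mathbb{R}^n$ that attains its minimum. The method takes a relaxation step along a convex combination of past subgradients. We reprove its convergence theorem under the original hypotheses: relaxation parameters bounded away from 0 and 2, and Brännlund's bound on the linearization error. The proof evaluates one inequality at two points and passes to the limit. It needs no bound on the subgradients, and the only property of convex functions it quotes is continuity. We also give direct proofs of Brännlund's two characterizations of the steps that maximize the guaranteed decrease of the squared distance to the minimizers.

*Keywords:* Subgradient optimization; Polyak step; Fejér monotonicity; Projection methods

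## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a convex function with known minimum value $f^*$, and let $g_i$ be a subgradient of $f$ at the iterate $x_i$. Brännlund [4] studied the recursion

$$x_{k+1}=x_k-h_kd_k,\qquad d_k=\sum_{i=1}^k\alpha_i^kg_i,\qquad h_k=\gamma_k\frac{f(x_k)-f^*}{\|d_k\|^2}, \tag{1}$$

where the weights $\alpha_i^k$ are nonnegative and sum to one. The choice $d_k=g_k$ gives the method of Polyak [11], which extends the relaxation method for linear inequalities [1,10]. The main theorem of [4], Theorem 2.4, says that the iterates converge to a minimizer when the linearization error of $d_k$ is small enough relative to $f(x_k)-f^*$.

The proof in [4] starts from three results on $\epsilon$-subgradients and shows that the distance to each minimizer decreases. It then uses the boundedness of subgradients on bounded sets to bound $\|d_k\|$, and excludes nonoptimal accumulation points by contradiction. Later short proofs for related methods argue directly, but they still pass through a subgradient bound or a Lipschitz constant. Examples are Aguiar, Ferreira and Prudente [2, Theorem 10], Bauschke, Wang, Wang and Xu [3, Lemma 5.1], and Devanathan and Boyd [6, Section 2.1].

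We keep the classical distance estimate and replace the bound on $\|d_k\|$, together with the argument built on it, by one substitution. Write the step as $-\gamma_ks_k$. A move by $+s_k$, in the opposite direction, multiplies the optimality gap by at least a fixed factor greater than one. Since $s_k\to0$ and $f$ is continuous, the gap must vanish at every accumulation point.

Section 2 contains this proof. Section 3 derives the other two principal results of [4], Theorems 3.3 and 3.6, from one quadratic function. Section 4 comments on the argument and its antecedents.

The set of minimizers is denoted by $X^*$. The linearizations of $f$ and their errors at $x_k$ are

$$l_i(y)=f(x_i)+g_i^{\mathrm T}(y-x_i)\leqslant f(y),\qquad \epsilon_k^i=f(x_k)-l_i(x_k),\qquad \epsilon_k=\sum_{i=1}^k\alpha_i^k\epsilon_k^i. \tag{2}$$

If $x_k\in X^*$, the step is zero and the sequence stays at $x_k$. We use the fact that a finite convex function on $\mathbb{R}^n$ is continuous [12, Corollary 10.1.1].

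## 2. Convergence

**Theorem 2.1** ([4, Theorem 2.4]). *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex with $X^*\neq\emptyset$, and let $\{x_k\}$ be generated by* (1) *from an arbitrary $x_1$. Assume that there are $\delta>0$ and $\xi\in(0,1]$ such that, for all $k$, $\delta\leqslant\gamma_k\leqslant2-\delta$ and*

$$\epsilon_k\leqslant\tfrac12(1-\xi)(2-\gamma_k)(f(x_k)-f^*). \tag{3}$$

*Then $\{x_k\}$ converges to a point of $X^*$.*

**Proof.** We may assume that $f^*=0$ and that $f(x_k)>0$ for all $k$. Averaging the inequalities $f\geqslant l_i$ with the weights $\alpha_i^k$ gives

$$f(y)\geqslant f(x_k)-\epsilon_k+d_k^{\mathrm T}(y-x_k)\quad\text{for all }y. \tag{4}$$

By (3), $\epsilon_k\leqslant(1-\xi)f(x_k)$. In particular $d_k\neq0$, since otherwise (4) would make $f$ positive everywhere. Put $s_k=f(x_k)d_k/\|d_k\|^2$.

At $y=x_k+s_k$, inequality (4) gives

$$f(x_k+s_k)\geqslant2f(x_k)-\epsilon_k\geqslant(1+\xi)f(x_k). \tag{5}$$

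At $y\in X^*$, it gives $d_k^{\mathrm T}(x_k-y)\geqslant f(x_k)-\epsilon_k$. With (3) and $h_kf(x_k)=\gamma_k\|s_k\|^2$, this yields

$$\begin{aligned}\|x_k-y\|^2-\|x_{k+1}-y\|^2&=h_k\big(2d_k^{\mathrm T}(x_k-y)-\gamma_kf(x_k)\big)\\&\geqslant h_k\big((2-\gamma_k)f(x_k)-2\epsilon_k\big)\geqslant\xi\gamma_k(2-\gamma_k)\|s_k\|^2.\end{aligned} \tag{6}$$

Since $\gamma_k(2-\gamma_k)\geqslant\delta^2$, the distances $\|x_k-y\|$ decrease and $s_k\to0$. Hence some subsequence of $\{x_k\}$ converges to a point $z$. Along it, (5) gives $f(z)\geqslant(1+\xi)f(z)$ in the limit, so $z\in X^*$. By (6) with $y=z$, the distances $\|x_k-z\|$ decrease. A subsequence of them tends to zero, and therefore $x_k\to z$. □

The proof also covers the weaker hypothesis mentioned after Theorem 2.4 in [4]. Put $\eta_k=\epsilon_k/(f(x_k)-f^*)$, and assume only that $\gamma_k>0$ and $\gamma_k(2-\gamma_k-2\eta_k)\geqslant\nu>0$. Then (6) holds with last term $\nu\|s_k\|^2$. Moreover $\eta_k<1$ and $(1-\eta_k)^2\geqslant\gamma_k(2-\gamma_k-2\eta_k)$, so (5) holds with $\sqrt\nu$ in place of $\xi$.

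Estimate (6) has the same constant as its counterpart in [4], so the linear rates deduced from it there are unaffected.

## 3. Connections to other methods

This section is not needed for Theorem 2.1. Throughout it, $f$ is convex, $X^*\neq\emptyset$ and $f^*=0$.

Fix $k$, write $x=x_k$, assume $f(x)>0$, and drop the iteration index from $\gamma,\alpha,h,d,\epsilon$. The middle term of (6), which is the guaranteed decrease of the squared distance, equals $F(\gamma,\alpha)f(x)^2$, where

$$F(\gamma,\alpha)=\frac{\gamma(2-\gamma)-2\gamma\epsilon/f(x)}{\|d\|^2}.$$

Call $(\gamma,\alpha)$ *admissible* if $\gamma>0$ and the numerator is positive. In that case $\epsilon<f(x)$, so $d\neq0$ by (4). As in [4, problem (16)], a pair is *optimal* if it maximizes $F$ over the admissible pairs. The restrictions involving $\delta$ and $\xi$ are not imposed.

Let $G$ be the matrix with columns $g_1,\dots,g_k$. For $u\in\mathbb{R}^k$ define

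$$x(u)=x-Gu,\qquad D(u)=2\sum_iu_il_i(x)-\|Gu\|^2.$$

Expanding the square gives, for every $y$,

$$\|x-y\|^2-\|x(u)-y\|^2=D(u)-2\sum_iu_il_i(y). \tag{7}$$

For $u\geqslant0$ and $y\in X^*$, the right-hand side is at least $D(u)$. In particular, $D$ is bounded above on $u\geqslant0$.

**Lemma 3.1.** *The substitution $u=h\alpha$ maps the admissible pairs onto $\{u\geqslant0:D(u)>0\}$. The next iterate is $x(u)$, and $F(\gamma,\alpha)f(x)^2=D(u)$.*

**Proof.** We have $Gu=hd$, $\sum_i\alpha_il_i(x)=f(x)-\epsilon$ and $h\|d\|^2=\gamma f(x)$. Thus

$$D(u)=h\big((2-\gamma)f(x)-2\epsilon\big)=F(\gamma,\alpha)f(x)^2.$$

Conversely, let $u\geqslant0$ and $D(u)>0$. Then (7) with $y\in X^*$ shows that $Gu\neq0$. An admissible pair giving $u$ is obtained from $h=\sum_iu_i$, $\alpha=u/h$ and $\gamma=h\|G\alpha\|^2/f(x)$. □

Since $D$ is positive at small positive multiples of the $k$th unit vector, an optimal step is the same as a maximizer of $D$ over $u\geqslant0$.

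### 3.1. The Camerini–Fratta–Maffioli direction

Restrict the weights for $k\geqslant2$ so that the aggregate $\bar l_k=\sum_i\alpha_i^kl_i$ is a convex combination of $l_k$ and $\bar l_{k-1}$. Its gradient $d_k$ is then the same combination of $g_k$ and $d_{k-1}$.

**Theorem 3.2** ([4, Theorem 3.3]). *Maximizing $F$ under this restriction at every step produces, until a minimizer is reached, the following iteration of Camerini, Fratta and Maffioli* [5]:

$$x_{k+1}=x_k-\frac{f(x_k)}{\|c_k\|^2}c_k,\qquad c_1=g_1,\qquad c_k=g_k+\max\Big\{0,-\frac{g_k^{\mathrm T}c_{k-1}}{\|c_{k-1}\|^2}\Big\}c_{k-1}.$$

**Proof.** We show by induction that the step is as stated, that $d_k$ is a positive multiple of $c_k\neq0$, and that $\bar l_k(x_{k+1})=0$. For $k=1$ this holds because $\gamma_1=1$ is optimal.

For $k\geqslant2$, give weights $a,b\geqslant0$ to $l_k$ and $\bar l_{k-1}$. Since $\bar l_{k-1}(x_k)=0$,

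$$D=2af(x_k)-\|ag_k+bd_{k-1}\|^2.$$

For fixed $a$, the best $b$ makes $ag_k+bd_{k-1}=ac_k$. As $D$ is bounded above, $c_k\neq0$, and the best $a$ is $f(x_k)/\|c_k\|^2$. This gives the step and the direction. Finally, the value of $al_k+b\bar l_{k-1}$ at $x_{k+1}$ is $af(x_k)-a^2\|c_k\|^2=0$. □

### 3.2. The optimal relaxation step

We now allow all weights.

**Theorem 3.3** ([4, Theorem 3.6]). *An optimal pair $(\gamma,\alpha)$ exists. For every optimal pair, the next iterate is the unique point nearest to $x$ in*

$$P=\{y:\ l_i(y)\leqslant f^*,\ i=1,\dots,k\}.$$

**Proof.** Let $u$ maximize $D$ over $u\geqslant0$. Since $\partial D/\partial u_i=2l_i(x(u))$, we have $l_i(x(u))\leqslant0$, with equality when $u_i>0$. Hence $x(u)\in P$, and (7) with $y=x(u)$ gives $D(u)=\|x-x(u)\|^2$. For any $y\in P$, identity (7) now gives

$$\|x-y\|^2\geqslant\|x-x(u)\|^2+\|x(u)-y\|^2,$$

so $x(u)$ is the unique nearest point.

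For existence, fix $y\in X^*$ and let $A$ be the matrix with columns $(g_i,l_i(y))$. By (7) and $l_i(y)\leqslant0$, the value $D(u)$ depends only on $Au$, and $Au$ is bounded on $S=\{u\geqslant0:D(u)\geqslant0\}$. If the columns in the support of $u\in S$ are linearly dependent, we can move $u$ along a dependence until one more coordinate vanishes, keeping $u\geqslant0$ and $Au$ unchanged. It therefore suffices to maximize over the points of $S$ supported on independent columns. These form a finite union of compact sets, because $A$ is injective on each corresponding coordinate subspace. □

## 4. Some additional comments

The last paragraph of the proof of Theorem 2.1 uses only (5), (6) and the continuity of $f$. These do not imply a bound on the directions. For example, they hold for the nonconvex function $f(x)=|x|^{1/2}$ with $x_k=s_k=2^{-k}$, $\gamma_k=\frac12$ and $\xi=\sqrt2-1$, although $f(x_k)/|s_k|$, which plays the role of $\|d_k\|$, is unbounded.

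The same paragraph recovers the known convergence of both methods of Section 3, for which (3) is not assumed. With $f^*=0$, take $s_k=f(x_k)g_k/\|g_k\|^2$. The subgradient inequality gives $f(x_k+s_k)\geqslant2f(x_k)$. Polyak's step is available to both methods and has $D=\|s_k\|^2$. By (7), each of them therefore decreases the squared distance to every minimizer by at least $\|s_k\|^2$.

Estimate (6) is Brännlund's, and the closing monotonicity argument is the classical one for relaxation methods [1,10,11]. Our contribution to Theorem 2.1 is the use of (5), of which we know no earlier instance. It has two close relatives. The usual proof that subgradients are locally bounded tests the subgradient inequality at a fixed distance along the subgradient, whereas we let this distance shrink with the step. Shor's analysis of the normalized subgradient method [13], as developed by Grimmer [7], also avoids subgradient bounds by evaluating $f$ at an auxiliary point. There the point is the projection of a minimizer onto a hyperplane through $x_k$, and the result is a bound on the best function value.

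In Section 3, the function $D$ is twice the Lagrangian dual function of the problem of minimizing $\frac12\|y-x\|^2$ over $P$, and the existence argument is Carathéodory's reduction. Both are standard. They replace the fractional programming transformation and the comparison of two Kuhn–Tucker systems used in [4]. According to [4, Section 4], the projection method appears already in [11], and Kiwiel [8] obtained similar optimality properties from projection arguments. We claim no priority for that viewpoint. Projections onto level sets of the cutting-plane model are also the basis of level methods [9].
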